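\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dee}{\,{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Div}{div}

\title[$W^{1,\infty}$ shape optimisation beyond the Lipschitz class]
{$W^{1,\infty}$ shape optimisation with star-shaped domains beyond the Lipschitz class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Deckelnick, Herbert and Hinze proved that a tracking problem for the Poisson equation has a
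$W^{1,\infty}$ direction of steepest descent at every star-shaped domain with a Lipschitz radial
function, and a minimiser if the Lipschitz constant is bounded a priori. We remove the Lipschitz
hypothesis from both results, in every dimension. Classical minimisers may then fail to exist, and we
determine the closure of the star-shaped domains, on which the minimum is attained. At every point of
this compact space the shape derivative is a measure on the sphere. It has uniformly bounded mass and
depends continuously on the shape, even though the states need only converge weakly in $H^1$.
Consequently, directions of steepest descent exist everywhere, are Kantorovich potentials, and are
stable under arbitrary degeneration of the boundary. As an application, all accumulation points of a
$W^{1,\infty}$ descent method are stationary relaxed shapes, with no hypothesis on the iterates.
\end{abstract}

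\maketitle

\section{Introduction}
We consider the shape optimisation problem
\begin{equation}\label{model}
\inf_{\Omega\in\mathcal S}\ \frac12\int_\Omega |u_\Omega-z|^2\dee x,
\qquad -\Delta u_\Omega=F\ \text{ in }\Omega,\quad u_\Omega\in H^1_0(\Omega),
\end{equation}
where $\mathcal S$ consists of domains in $\R^n$, $n\ge2$, which have a given volume and are
star-shaped with respect to the origin. Such a domain is described by its radial function $f$ on the
unit sphere, and the cost becomes a functional $J(f)$. Deckelnick, Herbert and Hinze \cite{DHH22}
proposed to minimise $J$ by steepest descent in the $W^{1,\infty}$ topology. They show that at every
positive Lipschitz function $f$ the problem
\begin{equation}\label{direction}
\min\Big\{\langle J'(f),v\rangle\ :\ \int_{\Sp^{n-1}}f^{n-1}v\dee o=0,\ \|\nabla_Tv\|_{L^\infty}\le1\Big\}
\end{equation}
has a solution \cite[Theorem 2.5]{DHH22}, and that $J$ has a minimiser under the constraints
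$f\ge\rho>0$ and $\|\nabla_Tf\|_{L^\infty}\le L$ \cite[Theorem 2.3]{DHH22}. Under additional
regularity assumptions they identify \eqref{direction} with the dual of an optimal transport problem.

The descent method does not preserve the bound $L$, since a step of length $t$ may increase the
Lipschitz constant by about $t$. To understand its limits one has to know what becomes of
\eqref{model} and \eqref{direction} when the boundary degenerates. In this paper we answer this
question, keeping only the volume constraint and the bounds $\rho\le f\le R$.

In Section \ref{sec:relax} we determine the closure $\X$ of the admissible domains and show that $J$
attains its infimum there (Theorem \ref{thm:closure}). An element of $\X$ consists of a capacitary
measure and a volume fraction, both monotone under dilations. For example, if $n\ge3$ the operator
$-\Delta+W$ on $B_R$, with $W\ge0$ bounded and zero on $B_\rho$, is a limit of Dirichlet Laplacians on
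star-shaped domains exactly when $|x|^2W$ is nondecreasing along rays. The relaxation cannot be avoided
in any dimension (Proposition \ref{prop:examples}).

Our main result is Theorem \ref{thm:main}. It states that $J'$ is a uniformly bounded and
\emph{continuous} map from the compact space $\X$ into the measures on the sphere. Hence
\eqref{direction} is solvable and stable on all of $\X$, and the link with optimal transport holds
without any regularity assumption (Corollary \ref{cor:OT}). Continuity is the difficult part, because
the shape derivative is quadratic in the gradients of the state and the adjoint state, and for $n\ge3$
these converge only weakly. We show that on star-shaped domains the \emph{radial} derivatives converge
strongly, and that the shape derivative can be written so that each product of two gradients contains
a radial derivative. In Section \ref{sec:algorithm} we deduce that all accumulation points of a descent
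method are stationary (Theorem \ref{thm:algorithm}).

Let us describe the related literature. For vector-valued deformations, the existence of a direction of
steepest descent at a fixed domain follows from weak-$*$ compactness, see \cite{PWF18,DHH24,Her23}.
The last of these works also develops the connection with optimal transport. Convergence of a finite
element version of the method is studied in \cite{DHH25}. The closest result in function space is
\cite{DHH26}. There the shape derivatives along the iteration are shown to tend to zero, and a
subsequence of the shapes is shown to converge to a stationary shape provided that $n=2$ and the
accumulated deformations are bounded in $W^{1,\infty}$. That paper treats more general domains,
functionals and deformations than we do. In the star-shaped setting we need neither of its two provisos.

Capacitary measures as limits of Dirichlet problems are due to Dal Maso and Mosco \cite{DM87}, following
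the example of Cioranescu and Murat \cite{CM82}. Buttazzo and Dal Maso \cite{BD91} used them to relax
shape optimisation problems without geometric constraints. The idea that monotonicity forces a shape
derivative to be a measure is taken from Lamboley and Pierre \cite{LP07}, who prove this for Lipschitz
domains. For convex bodies, weak continuity of such measures goes back to Jerison \cite{Jer96} for the
capacity and to Colesanti and Fimiani \cite{CF10} for the torsion. Our estimate for the radial
derivative adapts the variational difference quotient argument of Savar\'e \cite{Sav98}, with dilations
in place of translations. For background we refer to \cite{BB05,HP18}.

\section{Analysis of the model problem}
We write $\Sp=\Sp^{n-1}$ and $x=r\omega$ with $r=|x|$ and $\omega\in\Sp$. The geodesic distance, surface
measure and tangential gradient on $\Sp$ are $d$, ${\rm d}o$ and $\nabla_T$. For
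$v\in W^{1,\infty}(\Sp)$ the number $\|\nabla_Tv\|_{L^\infty}$ is the Lipschitz constant of $v$ with
respect to $d$, and we set $\|v\|_{1,\infty}=\|v\|_{L^\infty}+\|\nabla_Tv\|_{L^\infty}$. For a positive
function $f$ on $\Sp$ let
\[
\Omega_f:=\{r\omega: 0\le r<f(\omega)\},
\]
with characteristic function $\chi_f$. The bounded open sets that are star-shaped with respect to the
origin are exactly the sets $\Omega_f$ with $f$ bounded and lower semicontinuous (lsc).

Fix $0<\rho<R$ and $\gamma_0$ with $\rho^n|\Sp|<\gamma_0<R^n|\Sp|$, and define
\begin{align*}
\F_\infty&:=\Big\{f\colon\Sp\to[\rho,R]\ :\ f\text{ is lsc},\ \int_\Sp f^n\dee o=\gamma_0\Big\},\\
\F_L&:=\{f\in\F_\infty: f\text{ is $L$-Lipschitz}\},\qquad 0<L<\infty.
\end{align*}
For $R$ large, $\F_L$ is the class used in \cite{DHH22}. Every bounded star-shaped open set is
represented in $\F_\infty$ for suitable $\rho,R,\gamma_0$. We let $D=B_{2R}$, $F\in L^2(D)$ and
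$z\in H^1(D)$. The norm of $L^2(D)$ is $\|\cdot\|$, and integrals are over $D$ and with respect to
Lebesgue measure unless indicated otherwise. Functions in $H_0^1(D)$ are extended by zero and identified
with their quasi-continuous representatives. Constants $C$ may depend on the fixed data, but not on the
shape.

\subsection{Relaxation and existence of a minimum}\label{sec:relax}
Let $\mathcal M$ be the set of nonnegative Borel measures on $D$, possibly infinite, that vanish on sets
of zero capacity. For $\mu\in\mathcal M$ put
\[
E_\mu(\eta):=\int|\nabla\eta|^2+\int\eta^2\dee\mu\quad\text{for }\eta\in H^1_0(D),
\]
and $E_\mu:=\infty$ on the rest of $L^2(D)$. Measures with the same $E_\mu$ are identified. The space
$H_\mu:=\{E_\mu<\infty\}$ is a Hilbert space for the associated bilinear form $E_\mu(\cdot,\cdot)$. For
$G\in L^2(D)$ we define $\Res_\mu G\in H_\mu$ by
\[
E_\mu(\Res_\mu G,\eta)=\int G\eta\qquad\forall\eta\in H_\mu .
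\]
The torsion function $\tau_\mu:=\Res_\mu1$ satisfies $0\le\tau_\mu\le C$. An open set $\Omega\subset D$
is identified with the measure $\mu_\Omega$ that is $0$ on sets contained in $\Omega$ up to zero capacity
and $\infty$ on all others. Then $H_{\mu_\Omega}=H^1_0(\Omega)$, and we write $E_\Omega$ and $\tau_\Omega$.
We use two known results.
\begin{enumerate}
\item[(P1)] \cite{DM87,DG94,BB05} The space $\mathcal M$ is compact for the metric
$\|\tau_\mu-\tau_\nu\|$. Convergence $\mu_j\to\mu$ in this metric, called $\gamma$-convergence, is
equivalent to $\Gamma$-convergence of $E_{\mu_j}$ to $E_\mu$ in $L^2(D)$. It is also equivalent to
$\Res_{\mu_j}G\to\Res_\mu G$ in $L^2(D)$ for all $G\in L^2(D)$.
\item[(P2)] \cite{Sve93} Let $n=2$. If open sets $\Omega_j\subset D$ with $\bar D\setminus\Omega_j$
connected converge to $\Omega$ in the Hausdorff complementary metric, then they $\gamma$-converge to
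$\Omega$.
\end{enumerate}
By (P1), an increasing sequence of open sets $\gamma$-converges to its union, and $\gamma$-convergence
is preserved when a fixed bounded potential $W\ge0$ is added; we write $\mu+W$ for $\mu+W{\rm d}x$.
Subtracting the equations shows that
\begin{equation}\label{potentials}
\|\tau_{\mu+W}-\tau_{\mu+W'}\|\le C\|W-W'\|\qquad\text{if }W,W'\ge0\text{ and }W-W'\in L^\infty(D).
\end{equation}
Next let $f,g\colon\Sp\to(0,R]$ be lsc with $f\le\lambda g$ and $g\le\lambda f$, where $1\le\lambda\le2$.
By the maximum principle, both $\tau_{\Omega_f}$ and $\tau_{\Omega_g}$ lie below
$\tau_{\lambda\Omega_f}=\lambda^2\tau_{\Omega_f}(\cdot/\lambda)$. Thus
$\int(\tau_{\Omega_g}-\tau_{\Omega_f})^+\le(\lambda^{n+2}-1)\int\tau_{\Omega_f}$, and by symmetry
\begin{equation}\label{sandwich}
\|\tau_{\Omega_f}-\tau_{\Omega_g}\|^2+\|\chi_f-\chi_g\|_{L^1}\le C(\lambda-1).
\end{equation}

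We give $\mathcal M\times L^\infty(D;[0,1])$ the product of the $\gamma$-topology and the weak-$*$
topology, which is compact and metrisable. The set $\X$ of \emph{relaxed star-shaped domains} consists of
the pairs $\Xi=(\mu,\theta)$ in this space with the following properties.
\begin{enumerate}
\item[(X1)] $E_{B_R}\le E_\mu\le E_{B_\rho}$.
\item[(X2)] $E_\mu(\eta(\lambda\,\cdot))\le\lambda^{2-n}E_\mu(\eta)$ for all $\eta\in H^1_0(D)$ and
$\lambda\ge1$.
\item[(X3)] $\theta$ is nonincreasing along almost every ray, $\theta=0$ outside $B_R$,
$\int\theta=\gamma_0/n$, and $\theta\eta=\eta$ a.e.\ for all $\eta\in H_\mu$.
\item[(X4)] If $n=2$, then $\mu=\mu_{\Omega_f}$ for some lsc $f\colon\Sp\to[\rho,R]$.
\end{enumerate}
We regard $f\in\F_\infty$ as the element $(\mu_{\Omega_f},\chi_f)$ of $\X$. The functional in
\eqref{model} extends continuously to $\X$ by
\begin{equation}\label{defJ}
J(\Xi):=\frac12\int\theta(u-z)^2=\frac12\int(u^2-2uz)+\frac12\int\theta z^2,\qquad u=\Res_\mu F.
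\end{equation}
To show that Lipschitz domains are dense in $\X$, we first approximate measures by potentials, and then
potentials by thin cones. The first step is modelled on the construction of the killing measure of a
Dirichlet form \cite[Section 4.5]{FOT11}.

\begin{lemma}\label{lem:potential}
Let $n\ge3$ and let $\mu$ satisfy {\rm(X1)} and {\rm(X2)}. Then there are radii $\rho_j\uparrow\rho$ and
bounded functions $W_j\ge0$ such that $W_j=0$ on $B_{\rho_j}$, $|x|^2W_j$ is nondecreasing along almost
every ray, and $\mu_{B_R}+W_j\to\mu$.
\end{lemma}
\begin{proof}
Let $\beta>0$. By Hardy's inequality and the Lax--Milgram theorem there is a unique $w=w_\beta\in H_\mu$
with
\begin{equation}\label{wbeta}
E_\mu(w,\eta)=\int W_\beta\,\eta\quad\forall\eta\in H_\mu,\qquad\text{where }W_\beta:=\beta\,\frac{1-w}{|x|^2}.
\end{equation}
Testing with $w^-$ and $(w-1)^+$ gives $0\le w\le1$. Put $\mu_\beta:=\mu_{B_R}+W_\beta$.

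\emph{Monotonicity.} For $\lambda\ge1$ let $\tilde w=w(\lambda\,\cdot)\in H_\mu$, $\varphi=(\tilde w-w)^+$
and $\hat\varphi=\varphi(\cdot/\lambda)$. Since $0\le\varphi\le\tilde w$ and $0\le\hat\varphi\le w$, both
$\varphi$ and $\hat\varphi$ lie in $H_\mu$. The Dirichlet integral scales exactly, so (X2) says that
$\int\eta(\lambda\,\cdot)^2\dee\mu\le\lambda^{2-n}\int\eta^2\dee\mu$. Choosing
$\eta=(\sqrt{w\hat\varphi}-1/k)^+$ and letting $k\to\infty$ gives
$\int\tilde w\varphi\dee\mu\le\lambda^{2-n}\int w\hat\varphi\dee\mu$. Hence
\[
E_\mu(\tilde w,\varphi)\le\lambda^{2-n}E_\mu(w,\hat\varphi)=\beta\int\frac{(1-\tilde w)\varphi}{|x|^2}.
\]
Subtracting \eqref{wbeta} with $\eta=\varphi$ yields $E_\mu(\varphi)\le-\beta\int\varphi^2/|x|^2$, so
$\varphi=0$. Thus $|x|^2W_\beta$ is nondecreasing along almost every ray.

\emph{The $\Gamma$-liminf inequality as $\beta\to\infty$.} For bounded $\eta\in H_0^1(B_R)$,
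\[
E_\mu(\eta w)=\int w^2|\nabla\eta|^2+E_\mu(w,\eta^2w)
=\int w^2|\nabla\eta|^2+\int W_\beta\eta^2w\le E_{\mu_\beta}(\eta).
\]
By truncation the inequality extends to all $\eta\in H^1_0(B_R)$. Moreover
$\|\eta-\eta w\|^2\le R^2\beta^{-1}E_{\mu_\beta}(\eta)$. If $\eta_\beta\to\eta$ in $L^2(D)$ with
$E_{\mu_\beta}(\eta_\beta)$ bounded, it follows that $\eta_\beta w_\beta\to\eta$. Lower semicontinuity of
$E_\mu$ then gives $E_\mu(\eta)\le\liminf E_{\mu_\beta}(\eta_\beta)$.

\emph{The $\Gamma$-limsup inequality.} It suffices to consider bounded $\eta\in H_\mu$. Testing
\eqref{wbeta} with $\eta^2(1-w)$ gives
\begin{align*}
\int\eta^2|\nabla w|^2+\beta\int\frac{\eta^2(1-w)^2}{|x|^2}
&=2\int\eta(1-w)\nabla\eta\cdot\nabla w+\int w(1-w)\eta^2\dee\mu\\
&\le\frac12\int\eta^2|\nabla w|^2+2E_\mu(\eta).
\end{align*}
So $\eta\nabla w$ is bounded in $L^2$ and $\eta(1-w)\to0$ in $L^2$. As $\nabla\eta=0$ a.e.\ on
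$\{\eta=0\}$, also $(1-w)\nabla\eta\to0$ in $L^2$. Therefore
$\eta\nabla w=(1-w)\nabla\eta-\nabla(\eta(1-w))\rightharpoonup0$ in $L^2$. Testing with $\eta^2$ now shows
\[
\int W_\beta\eta^2\le2\int\eta\nabla w\cdot\nabla\eta+\int\eta^2\dee\mu\ \longrightarrow\ \int\eta^2\dee\mu .
\]
Hence $\limsup E_{\mu_\beta}(\eta)\le E_\mu(\eta)$, and we have proved $\mu_\beta\to\mu$.

\emph{The inner ball.} By (X1) we have $\mu(B_\rho)=0$, so $1-w$ solves $-\Delta y+\beta|x|^{-2}y=0$ in
$B_\rho$. So does $(|x|/\rho)^\alpha$, where $\alpha>0$ and $\alpha(\alpha+n-2)=\beta$. By comparison,
$1-w\le(|x|/\rho)^\alpha$ in $B_\rho$. Since $\alpha\sim\sqrt\beta$, the supremum of $W_\beta$ over the
ball of radius $(1-\beta^{-1/4})\rho$ tends to zero. By \eqref{potentials} we may replace $W_\beta$ by zero
on this ball.
\end{proof}

The second step is a spherical version of the construction in \cite{CM82}.

\begin{lemma}\label{lem:cones}
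Let $n\ge3$, let $U\subset D$ be open, and let $W=c(\omega)r^{-2}\chi_{\{r\ge r_0\}}$ with $r_0>0$ and
$0\le c\in L^\infty(\Sp)$. Then there are compact sets $K_\eps\subset\Sp$ such that
\[
U_\eps:=U\setminus\{r\omega: r\ge r_0,\ \omega\in K_\eps\}
\]
$\gamma$-converges to $\mu_U+W$ as $\eps\to0$.
\end{lemma}
\begin{proof}
In this proof constants may depend on $c$ and $r_0$. Choose a maximal $2\eps$-separated set
$\{y_l\}\subset\Sp$. Let $P_l$ be its Voronoi cells, and let $\Sigma_l$ and $\Sigma_l'$ be the caps of
radii $\eps$ and $2\eps$ about $y_l$, so that $\Sigma_l\subset P_l\subset\Sigma_l'$. Put
$c_l=\int_{P_l}c\dee o\le C\eps^{n-1}$. Let $\Gamma_l$ be the Green function of the Laplace--Beltrami
operator on $\Sigma_l$ with pole $y_l$, extended by zero. It is rotationally symmetric about $y_l$, and it
tends to infinity at $y_l$ because $\dim\Sp\ge2$. We define a Lipschitz function and a compact set by
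\[
w_\eps:=1-\sum_{l:\,c_l>0}\min\{1,c_l\Gamma_l\},\qquad K_\eps:=\{w_\eps=0\}.
\]
If $\phi$ is Lipschitz on $\Sp$ and vanishes on $K_\eps$, Green's formula gives
\[
\int_{P_l}\nabla_Tw_\eps\cdot\nabla_T\phi\dee o=\frac{c_l}{|\partial\Sigma_l|}\int_{\partial\Sigma_l}\phi .
\]
With $\phi=w_\eps$ we find $\int_{P_l}|\nabla_Tw_\eps|^2\dee o=c_l$. Hence
$|\nabla_Tw_\eps|^2{\rm d}o\to c\,{\rm d}o$ weakly as measures, and Poincar\'e's inequality on the caps
shows that $w_\eps\rightharpoonup1$ in $H^1(\Sp)$. For general $\phi$, the scaled trace and Poincar\'e
inequalities in $W^{1,1}(\Sigma_l')$ show that the right hand side differs from $\int_{P_l}c\phi\dee o$ by
at most $C\eps\int_{\Sigma_l'}|\nabla_T\phi|\dee o$. The caps $\Sigma_l'$ have bounded overlap, so
\begin{equation}\label{cell}
\Big|\int_\Sp\nabla_Tw_\eps\cdot\nabla_T\phi\dee o-\int_\Sp c\,\phi\dee o\Big|
\le C\eps\int_\Sp|\nabla_T\phi|\dee o .
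\end{equation}
Extend $w_\eps$ to be constant along rays.

For the limsup inequality it suffices to consider $\eta\in C_c^\infty(U)$. Let $\zeta=\zeta(r)$ be smooth,
zero near $r=0$ and equal to one for $r\ge r_0$. Then $\eta_\eps=\eta(1-\zeta(1-w_\eps))\in H^1_0(U_\eps)$
converges to $\eta$ in $L^2$, and
\[
\int|\nabla\eta_\eps|^2\to\int|\nabla\eta|^2+\int\zeta^2\eta^2c\,r^{-2}.
\]
Now let $\zeta$ decrease to $\chi_{\{r\ge r_0\}}$.

For the liminf inequality it suffices to consider $\eta_\eps\in C_c^\infty(U_\eps)$ with
$\eta_\eps\rightharpoonup\eta$ in $H^1_0(U)$. Given $\varphi\in C_c^\infty(U)$, put
$Z_\eps=\nabla\varphi+\varphi\chi_{\{r\ge r_0\}}\nabla w_\eps$. Then
$\int|Z_\eps|^2\to\int(|\nabla\varphi|^2+W\varphi^2)$. Applying \eqref{cell} to $\varphi\eta_\eps$ on each
sphere of radius $r\ge r_0$, we obtain
\[
\int_{\{r\ge r_0\}}\varphi\nabla w_\eps\cdot\nabla\eta_\eps
=\int_{\{r\ge r_0\}}\big(\nabla w_\eps\cdot\nabla(\varphi\eta_\eps)-\eta_\eps\nabla w_\eps\cdot\nabla\varphi\big)
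\to\int W\varphi\eta .
\]
Since $|\nabla\eta_\eps|^2\ge2Z_\eps\cdot\nabla\eta_\eps-|Z_\eps|^2$, it follows that
\[
\liminf\int|\nabla\eta_\eps|^2\ge2E_{\mu_U+W}(\varphi,\eta)-E_{\mu_U+W}(\varphi).
\]
Letting $\varphi\to\eta$ in $H^1_0(U)$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:closure}
The space $\X$ is compact and is the closure of $\bigcup_{L<\infty}\F_L$. The functional $J$ attains its
minimum on $\X$, and
\[
\min_\X J=\inf_{\F_\infty}J=\lim_{L\to\infty}\min_{\F_L}J .
\]
As $L\to\infty$, every accumulation point of minimisers over $\F_L$ is a minimiser over $\X$.
\end{theorem}
\begin{proof}
We first check that $\X$ is closed. Let $\X\ni(\mu_j,\theta_j)\to(\mu,\theta)$. Property (X1) and the
first three conditions in (X3) pass to the limit. For $\eta\in H_\mu$ choose $\eta_j\to\eta$ in $L^2$ with
$E_{\mu_j}(\eta_j)\to E_\mu(\eta)$. The liminf inequality for $\eta_j(\lambda\,\cdot)$ gives (X2), and
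$\theta_j\eta_j=\eta_j$ gives $\theta\eta=\eta$. If $n=2$, a subsequence of the sets in (X4) converges in
the Hausdorff complementary metric to an open set $\Omega$. This convergence preserves inclusions, so
$B_\rho\subset\Omega\subset B_R$ and $\lambda^{-1}\Omega\subset\Omega$ for $\lambda\ge1$. By (P2),
$\mu=\mu_\Omega$, which is (X4).

Now fix $(\mu,\theta)\in\X$. We approximate it in four steps.

\emph{Step 1: there are lsc $f_j\colon\Sp\to(0,R]$ with $\liminf_j\min f_j\ge\rho$ and
$\Omega_{f_j}\to\mu$.} For $n=2$ this is (X4). For $n\ge3$, let $W$ be one of the potentials of Lemma
\ref{lem:potential}, vanishing on $B_{\rho'}$. It suffices to show that $\mu_{B_R}+W$ lies in the
$\gamma$-closure $\mathcal Z$ of $\{\Omega_f: f\text{ lsc},\ \rho'\le f\le R\}$. By monotonicity, $W$ is an
$L^2(D)$ limit of sums
\[
\sum_{i=1}^Nc_i(\omega)r^{-2}\chi_{\{r\ge r_i\}},\qquad r_i\ge\rho',\quad0\le c_i\in L^\infty(\Sp).
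\]
In view of \eqref{potentials} it is enough to prove that $\mu_{\Omega_f}$ plus such a sum lies in
$\mathcal Z$ for every lsc $f$ with $\rho'\le f\le R$. This follows by induction on $N$. Indeed, apply Lemma
\ref{lem:cones} to $U=\Omega_f$ and the last term. The radial function of $U_\eps$ equals $\min\{f,r_N\}$
on $K_\eps$ and $f$ elsewhere, so it is again lsc with values in $[\rho',R]$. Adding the other $N-1$ terms
preserves the convergence.

\emph{Step 2: we can take $f_j$ Lipschitz, with values in $[\rho,R]$, and such that
$|\Omega_{f_j}\cap\{\theta<1\}|\to0$.} Write $\Omega_j=\Omega_{f_j}$ and $\tau_j=\tau_{\Omega_j}$, and for
$\delta>0$ consider the open set
\[
\Omega_j^\delta:=\{x\in\Omega_j:\tau_j(x)>\delta|x|^2\}.
\]
The maximum principle gives $\tau_j(x)\ge\lambda^{-2}\tau_j(\lambda x)$ for $\lambda\ge1$, and
$2n\tau_j(x)\ge(\min f_j)^2-|x|^2$. So $\Omega_j^\delta$ is star-shaped and contains the ball of radius
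$(1+2n\delta)^{-1/2}\min f_j$. Its torsion function $\tau_j^\delta$ satisfies
\[
\tau_j-\delta R^2\le\tau_j^\delta\le\tau_j ,
\]
where the first inequality follows by testing both equations with
$(\tau_j-\delta R^2-\tau_j^\delta)^+\in H^1_0(\Omega_j^\delta)$. By (X3), $\tau_j\to\tau_\mu=0$ in measure
on $\{\theta<1\}$. Hence $|\Omega_j^\delta\cap\{\theta<1\}|\to0$ for fixed $\delta$. We replace $\Omega_j$
by $\Omega_j^{\delta_j}$, with $\delta_j\to0$ sufficiently slowly. By \eqref{sandwich} we may then replace
the radial function by its maximum with $\rho$. Finally, an lsc function with values in $[\rho,R]$ is an
increasing limit of Lipschitz functions with values in $[\rho,R]$, and the corresponding domains
$\gamma$-converge.

\emph{Step 3: the volume fraction.} The functions $\theta_j:=\max\{\chi_{f_j},(1-1/j)\theta\}$ converge to
$\theta$ in $L^1$ by Step 2. Fix $j$, and let $\mathcal K$ be the weak-$*$ closure of
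$\{\chi_g: g\text{ Lipschitz},\ f_j\le g\le R\}$. By approximation in $L^1(\Sp)$, it contains $\chi_g$ for
all measurable $g$ with $f_j\le g\le R$. It is also convex: given $g,g'$ and $t\in(0,1)$, choose sets
$A_k\subset\Sp$ with $\chi_{A_k}\overset*\rightharpoonup t$, and use $g$ on $A_k$ and $g'$ elsewhere. For
$0<t<1$ the set $\{\theta_j>t\}$ agrees up to a null set with some $\Omega_g$, $f_j\le g\le R$. Therefore
$\theta_j=\int_0^1\chi_{\{\theta_j>t\}}\dee t\in\mathcal K$. Choose Lipschitz functions $g_k$ with
$f_j\le g_k\le R$ and $\chi_{g_k}\overset*\rightharpoonup\theta_j$.

We claim that $\Omega_{g_k}$ $\gamma$-converges to $\Omega_{f_j}$. Since $\Omega_{f_j}\subset\Omega_{g_k}$,
we only have to show that a weak $H^1$ limit $\eta$ of functions $\eta_k\in H^1_0(\Omega_{g_k})$ belongs to
$H_0^1(\Omega_{f_j})$. From $(1-\chi_{g_k})\eta_k=0$ we get $(1-\theta_j)\eta=0$, so $\eta=0$ a.e.\ outside
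$\Omega_{f_j}$. As $f_j$ is continuous, $\eta(\lambda\,\cdot)$ has compact support in $\Omega_{f_j}$ for
$\lambda>1$. Letting $\lambda\downarrow1$ proves the claim. A diagonal argument now gives Lipschitz
functions $g_k\colon\Sp\to[\rho,R]$ with $(\mu_{\Omega_{g_k}},\chi_{g_k})\to(\mu,\theta)$.

\emph{Step 4: the volume.} We have $\int_\Sp g_k^n\dee o\to\gamma_0\in(\rho^n|\Sp|,R^n|\Sp|)$. So there are
$s_k\to0$ in $[0,1]$ for which $(1-s_k)g_k+s_k\rho$ or $(1-s_k)g_k+s_kR$ satisfies the volume constraint.
By \eqref{sandwich} this modification does not change the limit.

This proves density. By \eqref{sandwich} and the Arzel\`a--Ascoli theorem each $\F_L$ is compact in $\X$.
The remaining assertions follow from the continuity of $J$.
\end{proof}

The next result shows that $\X$ cannot be replaced by $\F_\infty$, and that the potentials are needed.

\begin{proposition}\label{prop:examples}
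Let $F=1$, and define $r_*\in(\rho,R)$ by $r_*^n|\Sp|=\gamma_0$.
\begin{enumerate}
\item[(i)] If $n\ge2$ and $z=0$, then $J$ has no minimiser in $\F_\infty$.
\item[(ii)] Let $n\ge3$, $\mu=\mu_{B_{r_*}}+|x|^{-2}\chi_{\{|x|>\rho\}}$ and $z=\tau_\mu$. Then
$(\mu,\chi_{B_{r_*}})$ is the only minimiser of $J$ in $\X$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) For $f\in\F_\infty$ we have $\tau_{\Omega_f}\ge\tau_{B_\rho}$, with strict inequality on the set
$\Omega_f\setminus B_\rho$ of positive measure. As $(\mu_{B_\rho},\chi_{B_{r_*}})\in\X$, Theorem
\ref{thm:closure} gives $J(f)>J(\mu_{B_\rho},\chi_{B_{r_*}})\ge\inf_{\F_\infty}J$.

(ii) The stated pair lies in $\X$ and has zero cost. Let $(\mu',\theta')\in\X$ have zero cost, and put
$u'=\tau_{\mu'}$. From $\theta'(u'-z)=0$ and $\theta'u'=u'$ we get $u'(u'-z)=0$. In $B_{r_*}$ the function
$z$ is $C^1$ and positive, so $u'/z\in H^1_{loc}(B_{r_*})$ takes only the values $0$ and $1$ and is
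therefore constant. It equals $1$ on $B_\rho$, where $\theta'=1$. Outside $B_{r_*}$ we have $u'=0=z$. Thus
$\tau_{\mu'}=\tau_\mu$, which means $\mu'=\mu$. Now (X3) forces $\theta'=\chi_{B_{r_*}}$.
\end{proof}

\subsection{The shape derivative}
We call $V(x)=\psi(x)x$ a \emph{radial field} if $\psi$ and $x\cdot\nabla\psi$ are Lipschitz on $\R^n$ and
vanish outside $\{\rho/2<|x|<2R\}$. We put
\[
[V]:=\|\psi\|_{W^{1,\infty}(\R^n)},\qquad b:=\Div V-2\psi=(n-2)\psi+x\cdot\nabla\psi .
\]
Fix $\eps_0>0$ such that $[V]\le\eps_0$ implies $|\psi|\le\frac12$ and $|DV|\le\frac12$. For such $V$ the
map $T=\id+V$ is bi-Lipschitz from $D$ onto $D$ and is increasing along each ray. We transport relaxed
domains by
\[
T(\mu,\theta):=(T\mu,\theta\circ T^{-1}),\qquad T\mu:=T_\#(\kappa\mu),\qquad\kappa:=(1+\psi)^{-2}\det DT .
\]
Note that $\kappa=(1+\psi)^{n-3}(1+\psi+x\cdot\nabla\psi)$ is positive and Lipschitz. For an open set this
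is the usual image $T(\Omega)$. For a potential $W$ it means that the monotone quantity $|x|^2W$ is
transported as a scalar. The pair $T\Xi$ may violate the constraints defining $\X$, but it satisfies the
last condition in (X3), so \eqref{defJ} still applies to it.

\subsubsection{An expansion which is uniform in the shape}
For $\mu\in\mathcal M$, $G\in L^2(D)$ and $u=\Res_\mu G$ we define
\begin{align}
Q_\mu(G)[V]&:=\int\Big(2(x\cdot\nabla u)(\nabla\psi\cdot\nabla u-\psi G)-b|\nabla u|^2\Big)-\int bu^2\dee\mu
\label{Q1}\\
&\phantom{:}=\int\Big(2(x\cdot\nabla u)(\nabla\psi\cdot\nabla u-\psi G)-bGu+u\nabla u\cdot\nabla b\Big).
\label{Q2}
\end{align}
The second form follows by testing the equation for $u$ with $bu$. From \eqref{Q1} we see that
$|Q_\mu(G)[V]|\le C\|G\|^2[V]$. For $\eps\le\eps_0$ let
\[
\varpi_G(\eps):=\sup_{[V]\le\eps}\|G\circ(\id+V)-G\|.
\]
If $G\in H^1(D)$, then $\varpi_G(\eps)\le C\eps\|G\|_{H^1}$. By density, $\varpi_G(\eps)\to0$ as $\eps\to0$
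for every $G\in L^2(D)$. For open sets, uniform expansions of the following kind appear in
\cite[Lemma 3.2]{DHH25} and \cite[Lemma 3.1]{DHH26}.

\begin{lemma}\label{lem:compliance}
Let $V$ be a radial field with $\eps=[V]\le\eps_0$, and let $T=\id+V$, $u=\Res_\mu G$ and
$u_T=\Res_{T\mu}G$. Then $\|u_T-u\|\le C\eps\|G\|$ and
\[
\Big|\int G(u_T-u)-Q_\mu(G)[V]\Big|\le C\eps\|G\|\big(\eps\|G\|+\varpi_G(\eps)\big).
\]
\end{lemma}
\begin{proof}
The function $\hat u=u_T\circ T$ maximises $2\ell_T-E_T$ over $H_\mu$, and the maximum is $\int Gu_T$. Here
\[
\ell_T(\eta)=\int G\,\eta\circ T^{-1},\qquad
E_T(\eta)=\int A\nabla\eta\cdot\nabla\eta+\int\kappa\eta^2\dee\mu,
\]
with $A=\det DT\,DT^{-1}DT^{-t}$. Uniformly in $x$,
\begin{equation}\label{coeff}
A=I+(\Div V)I-DV-DV^t+O(\eps^2),\qquad\kappa=1+b+O(\eps^2).
\end{equation}
With $T_s=\id+sV$ we have
\[
\ell_T(\eta)-\int G\eta=-\int_0^1\!\!\int(G\circ T_s)\det DT_s\,(DT_s^{-1}V)\cdot\nabla\eta\dee x\dee s .
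\]
For smooth data this is the chain rule followed by a change of variables, and the general case follows by
approximation. Hence
\begin{align}
\Big|\ell_T(\eta)-\int G\eta\Big|&\le C\eps\|G\|\|\nabla\eta\|,\label{l1}\\
\Big|\ell_T(\eta)-\int G\eta+\int GV\cdot\nabla\eta\Big|&\le C\eps\big(\eps\|G\|+\varpi_G(\eps)\big)\|\nabla\eta\|.
\label{l2}
\end{align}
Subtracting the equations for $\hat u$ and $u$, and using \eqref{coeff} and \eqref{l1}, we find
$E_T(\hat u-u)\le C\eps^2\|G\|^2$. Since \eqref{l1} holds for arbitrary $G$, it also gives
$\|\hat u\circ T^{-1}-\hat u\|\le C\eps\|\nabla\hat u\|$. The first claim follows. For the second, write
\[
\int G(u_T-u)=2\Big(\ell_T(u)-\int Gu\Big)-\big(E_T(u)-E_\mu(u)\big)+E_T(\hat u-u).
\]
We insert \eqref{coeff}, \eqref{l2} and $DV=\psi I+x\otimes\nabla\psi$. The terms of first order are those in
\eqref{Q1}, and the others satisfy the stated bound.
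\end{proof}

For $\Xi=(\mu,\theta)\in\X$, let $u=\Res_\mu F$ be the state and $p=\Res_\mu(u-z)$ the adjoint state. Set
$G_\pm=\frac12(F\pm(u-z))$, so that $\Res_\mu G_\pm=\frac12(u\pm p)$, and define
\begin{equation}\label{defJprime}
J'(\Xi)[V]:=Q_\mu(G_+)[V]-Q_\mu(G_-)[V]+\frac12\int\theta\Div(z^2V).
\end{equation}
This is linear in $V$, and $|J'(\Xi)[V]|\le C[V]$.

\begin{proposition}\label{prop:taylor}
There is a nondecreasing function $\varpi$ with $\varpi(\eps)\to0$ as $\eps\to0$ such that
\[
\big|J((\id+V)\Xi)-J(\Xi)-J'(\Xi)[V]\big|\le[V]\,\varpi([V])
\]
for all $\Xi\in\X$ and all radial fields with $[V]\le\eps_0$. If $F\in H^1(D)$ and $z\in W^{1,\infty}(D)$,
one can take $\varpi(\eps)=C\eps$.
\end{proposition}
\begin{proof}
Let $\eps=[V]$, $T=\id+V$ and $u_T=\Res_{T\mu}F$. The term $\frac12\int(u^2-2uz)$ in \eqref{defJ} changes by
$\int(u-z)(u_T-u)+\frac12\|u_T-u\|^2$. Since $\Res_{T\mu}-\Res_\mu$ is symmetric,
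\[
\int(u-z)(u_T-u)=\int G_+(\Res_{T\mu}-\Res_\mu)G_+-\int G_-(\Res_{T\mu}-\Res_\mu)G_- .
\]
As $\|u-z\|_{H^1}\le C$, we have $\varpi_{G_\pm}(\eps)\le\varpi_F(\eps)+C\eps$. Lemma \ref{lem:compliance}
therefore produces the first two terms of \eqref{defJprime}, with an error of at most
$C\eps(\eps+\varpi_F(\eps))$.

The error coming from $\frac12\int\theta z^2$ is
\[
\frac12\int\theta\big((z\circ T)^2\det DT-z^2-\Div(z^2V)\big).
\]
This is weak-$*$ continuous in $\theta$, so by Theorem \ref{thm:closure} it suffices to bound it for
$\theta=\chi_f$, $f\in\F_\infty$. Let $y(r,\omega)=\frac12r^{n-1}z(r\omega)^2$ and
$T(\Omega_f)=\Omega_{\tilde f}$, so that $|\tilde f-f|\le R\eps$. In polar coordinates the error equals
\[
\int_\Sp\int_{f(\omega)}^{\tilde f(\omega)}\big(y(r,\omega)-y(f(\omega),\omega)\big)\dee r\dee o .
\]
Its modulus is at most
\[
R\eps\int_\Sp\sup\big\{|y(r,\omega)-y(r',\omega)|: r,r'\in[\rho/2,2R),\ |r-r'|\le R\eps\big\}\dee o .
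\]
Since $z^2\in W^{1,1}(D)$, the function $y(\cdot,\omega)$ is absolutely continuous on this interval for
a.e.\ $\omega$, and its variation is integrable over $\Sp$. So the last integral, which does not involve
$f$, tends to zero by dominated convergence. It is $O(\eps)$ if $z$ is Lipschitz.
\end{proof}

\subsubsection{Compactness of the radial derivative}
Fix a weight $0\le a\in C_c^\infty((\rho/2,2R))$. For $v\in W^{1,\infty}(\Sp)$ we use the radial field
\[
V_v(x):=a(r)\,v(\omega)\,\omega,\qquad\text{for which}\quad
\psi=\frac{a}{r}\,v,\quad b=\Big((n-3)\frac ar+a'\Big)v .
\]
For $f\in\F_\infty$ and small $t$ we have $(\id+tV_v)(\Omega_f)=\Omega_{f+ta(f)v}$. The main case is
\begin{equation}\label{aone}
a=1\quad\text{on }[\rho,R].
\end{equation}
Then $J'(f)[V_v]=\frac{\rm d}{{\rm d}t}J(f+tv)|_{t=0}$ is the derivative $\langle J'(f),v\rangle$ in
\eqref{direction}. Unlike the field $(v/f)x$ used in \cite{DHH22}, the field $V_v$ is Lipschitz however
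rough $f$ is. A different weight will be used in Section \ref{sec:algorithm}.

\begin{lemma}\label{lem:key}
Let $\mu,\mu'\in\mathcal M$ satisfy {\rm(X2)}, and let $\|G\|,\|G'\|\le1$. Put $u=\Res_\mu G$,
$u'=\Res_{\mu'}G'$ and $\delta=\|u-u'\|+\|G-G'\|$. Then
\begin{equation}\label{radial}
\|x\cdot\nabla(u-u')\|\le C\delta^{1/3},
\end{equation}
and for all $v\in C^2(\Sp)$,
\begin{equation}\label{Qcont}
\big|Q_\mu(G)[V_v]-Q_{\mu'}(G')[V_v]\big|\le C\big(\delta^{1/3}\|v\|_{1,\infty}+\delta\|v\|_{C^2}\big).
\end{equation}
\end{lemma}
\begin{proof}
For $s\ge0$ let $u_s(x)=u(e^sx)$. Then $\partial_su_s=x\cdot\nabla u_s$ in $L^2(D)$, and so
$\|u_s-u\|\le Cs$. By (X2) we have $u_s\in H_\mu$ and $E_\mu(u_s)\le E_\mu(u)=\int Gu$. Hence
\[
\|\nabla(u_s-u)\|^2\le E_\mu(u_s)-2\int Gu_s+E_\mu(u)\le2\int G(u-u_s)\le Cs .
\]
For $t>0$ it follows that
\[
\Big\|\frac{u_t-u}t-x\cdot\nabla u\Big\|\le\frac1t\int_0^t\|x\cdot\nabla(u_s-u)\|\dee s\le C\sqrt t .
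\]
The same holds for $u'$. The difference $y=u-u'$ satisfies $\|y_t\|\le\|y\|\le\delta$, and therefore
$\|x\cdot\nabla y\|\le C\sqrt t+2\delta/t$. Choosing $t=\delta^{2/3}$ gives \eqref{radial}.

For \eqref{Qcont} we use \eqref{Q2}, in which the measure does not appear. The matrix
$M_{ij}=x_j\partial_i\psi-x_i\partial_j\psi$ is antisymmetric, and
\begin{multline*}
(x\cdot\nabla u)(\nabla\psi\cdot\nabla u)-(x\cdot\nabla u')(\nabla\psi\cdot\nabla u')\\
=(x\cdot\nabla y)\,\nabla\psi\cdot\nabla(u+u')+\sum_{i,j}M_{ij}\,\partial_iy\,\partial_ju' .
\end{multline*}
By \eqref{radial}, the integral of the first term on the right is bounded by
$C\delta^{1/3}\|v\|_{1,\infty}$. In the second we integrate by parts, first for smooth functions and then by
density. The second derivatives of $u'$ cancel by antisymmetry, which leaves
\[
\Big|\int\sum_{i,j}M_{ij}\,\partial_iy\,\partial_ju'\Big|
=\Big|\int y\sum_{i,j}\partial_iM_{ij}\,\partial_ju'\Big|\le C\delta\|v\|_{C^2}.
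\]
The terms of \eqref{Q2} that contain $G$ contribute at most $C(\delta^{1/3}+\delta)\|v\|_{L^\infty}$, again by
\eqref{radial}. Finally,
\[
\Big|\int(u\nabla u-u'\nabla u')\cdot\nabla b\Big|=\frac12\Big|\int(u^2-u'^2)\Delta b\Big|\le C\delta\|v\|_{C^2}.
\qedhere
\]
\end{proof}

\subsubsection{Steepest descent in the $W^{1,\infty}$ topology}
For $\Xi=(\mu,\theta)\in\X$ define $m_\Xi\in L^\infty(\Sp)$ and $k_\Xi\in L^1(\Sp)$ by
\begin{align*}
m_\Xi(\omega)&:=\int_0^{2R}\theta(r\omega)\,\partial_r\big(r^{n-1}a(r)\big)\dee r,\\
k_\Xi(\omega)&:=\frac12\int_0^{2R}\theta(r\omega)\,\partial_r\big(r^{n-1}a(r)z(r\omega)^2\big)\dee r .
\end{align*}
Then $\int_\Sp m_\Xi v\dee o=\int\theta\Div V_v$ is the derivative of the volume, and
$\int_\Sp k_\Xi v\dee o$ is the last term of \eqref{defJprime} for $V=V_v$. Both functions are bounded in their
spaces uniformly in $\Xi$. If $\Xi_j\to\Xi$, then $m_{\Xi_j}\overset*\rightharpoonup m_\Xi$ in $L^\infty$ and
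$k_{\Xi_j}\rightharpoonup k_\Xi$ in $L^1$. For $f\in\F_\infty$ we have $m_f=f^{n-1}a(f)$. By Theorem
\ref{thm:closure} it follows that $m_\Xi\ge0$ on $\X$, and that $m_\Xi\ge\rho^{n-1}$ in the case \eqref{aone}.
The admissible directions are
\[
V_\infty(\Xi):=\Big\{v\in W^{1,\infty}(\Sp):\int_\Sp m_\Xi v\dee o=0,\ \|\nabla_Tv\|_{L^\infty}\le1\Big\}.
\]
For $\Xi=f$ and the weight \eqref{aone}, this is the set in \eqref{direction}. For a signed measure $\xi$ on
$\Sp$ we write
\[
\|\xi\|_*:=\sup\Big\{\int_\Sp v\dee\xi:\|v\|_{1,\infty}\le1\Big\}.
\]
By the Arzel\`a--Ascoli theorem, weak convergence of a sequence of measures implies convergence in this norm.

\begin{theorem}\label{thm:main}
For every $\Xi\in\X$, and in particular for every $f\in\F_\infty$, the following statements hold.
\begin{enumerate}
\item[(i)] There is a unique signed measure $\xi_\Xi$ on $\Sp$ such that
\[
J'(\Xi)[V_v]=\int_\Sp v\dee\xi_\Xi\qquad\forall v\in W^{1,\infty}(\Sp).
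\]
It satisfies $|\xi_\Xi|(\Sp)\le C$, with $C$ independent of $\Xi$.
\item[(ii)] If $\Xi'\in\X$ has state $u'$ and adjoint state $p'$, then
\[
\|\xi_\Xi-\xi_{\Xi'}\|_*\le C\big(\|u-u'\|+\|p-p'\|\big)^{1/3}+\|(k_\Xi-k_{\Xi'})\,{\rm d}o\|_* .
\]
In particular, $\Xi\mapsto\xi_\Xi$ is continuous on $\X$ with respect to $\|\cdot\|_*$.
\end{enumerate}
Suppose in addition that $m_\Xi\not\equiv0$, which is automatic in the case \eqref{aone}.
\begin{enumerate}
\item[(iii)] There is a direction of steepest descent at $\Xi$, that is, a function $g\in V_\infty(\Xi)$ with
\[
J'(\Xi)[V_g]=\min_{v\in V_\infty(\Xi)}J'(\Xi)[V_v]=:-\sigma(\Xi).
\]
\item[(iv)] Let $\Xi_j\to\Xi$ in $\X$, and let $g_j$ be directions of steepest descent at $\Xi_j$. Then
$\sigma(\Xi_j)\to\sigma(\Xi)$. The sequence $(g_j)$ is relatively compact in $C(\Sp)$, and each of its
accumulation points is a direction of steepest descent at $\Xi$.
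\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $G\in L^2(D)$ and $0\le v\in C^2(\Sp)$. For $f\in\F_\infty$ and small $t>0$ we have
$(\id+tV_v)(\Omega_f)\supset\Omega_f$. The quantity
\[
\int G\,\Res_{\mu_\Omega}G=\max_{\eta\in H^1_0(\Omega)}\int\big(2G\eta-|\nabla\eta|^2\big)
\]
increases with $\Omega$, so Lemma \ref{lem:compliance} gives $Q_{\mu_{\Omega_f}}(G)[V_v]\ge0$. By Theorem
\ref{thm:closure} and \eqref{Qcont} we obtain $Q_\mu(G)[V_v]\ge0$ for every $(\mu,\theta)\in\X$. A nonnegative
distribution is a measure, so there is $\nu_{\mu,G}\ge0$ with
\begin{equation}\label{nu}
Q_\mu(G)[V_v]=\int_\Sp v\dee\nu_{\mu,G},\qquad\nu_{\mu,G}(\Sp)=Q_\mu(G)[V_1]\le C\|G\|^2,
\end{equation}
for all $v\in C^2(\Sp)$. Given $v\in W^{1,\infty}(\Sp)$ and $0<\eps\le1$, mollification provides smooth
functions $v_\eps$ with
\begin{equation}\label{mollify}
\eps^{-1}\|v-v_\eps\|_{L^\infty}+\|v_\eps\|_{1,\infty}+\eps\|v_\eps\|_{C^2}\le C\|v\|_{1,\infty}.
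\end{equation}
In \eqref{Q2}, $v$ and $\nabla_Tv$ are integrated against integrable functions. Since
$\nabla_Tv_\eps\overset*\rightharpoonup\nabla_Tv$, the identity \eqref{nu} extends to Lipschitz $v$. By
\eqref{defJprime}, assertion (i) holds with
\[
\xi_\Xi=\nu_{\mu,G_+}-\nu_{\mu,G_-}+k_\Xi\,{\rm d}o .
\]

(ii) Let $G,G',\delta$ be as in Lemma \ref{lem:key}, and let $\|v\|_{1,\infty}\le1$. We apply the mass bound in
\eqref{nu} to $v-v_\eps$ and \eqref{Qcont} to $v_\eps$. By \eqref{mollify},
\[
\Big|\int_\Sp v\dee(\nu_{\mu,G}-\nu_{\mu',G'})\Big|\le C\big(\eps+\delta^{1/3}+\delta/\eps\big).
\]
As $\delta\le C$, the choice $\eps=\min\{1,\delta^{1/2}\}$ yields
$\|\nu_{\mu,G}-\nu_{\mu',G'}\|_*\le C\delta^{1/3}$. The functions $G_\pm$ are uniformly bounded in $L^2(D)$,
so after a fixed rescaling we may apply this to $G_\pm$ and $G'_\pm$. For these,
$\delta\le C(\|u-u'\|+\|p-p'\|)$, and the estimate follows. If $\Xi_j\to\Xi$, then the states and adjoint
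states converge in $L^2(D)$ by (P1), and $k_{\Xi_j}\rightharpoonup k_\Xi$. This proves continuity.

(iii) As $0\le m_\Xi\not\equiv0$, every $v\in V_\infty(\Xi)$ has a zero, and hence $|v|\le\pi$. So
$V_\infty(\Xi)$ is compact in $C(\Sp)$, and by (i) the minimum is attained.

(iv) Introduce the measure of total mass zero
\begin{equation}\label{defq}
q_\Xi:=\xi_\Xi-c_\Xi\,m_\Xi\,{\rm d}o,\qquad c_\Xi:=\xi_\Xi(\Sp)\Big/\int_\Sp m_\Xi\dee o .
\end{equation}
It agrees with $\xi_\Xi$ on $V_\infty(\Xi)$, and every $1$-Lipschitz function differs by a constant from an
element of $V_\infty(\Xi)$. Therefore
\begin{equation}\label{sigma}
\sigma(\Xi)=\max\Big\{\int_\Sp v\dee q_\Xi:\|\nabla_Tv\|_{L^\infty}\le1\Big\},
\end{equation}
where one may also impose $|v|\le\pi$. For large $j$ we have $m_{\Xi_j}\not\equiv0$, and (ii) gives
\[
|\sigma(\Xi_j)-\sigma(\Xi)|\le(1+\pi)\|q_{\Xi_j}-q_\Xi\|_*\to0 .
\]
For these $j$ we have $\|g_j\|_{1,\infty}\le1+\pi$, which gives relative compactness. If $g_j\to g$ uniformly
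along a subsequence, then $g\in V_\infty(\Xi)$, and by (i) and (ii),
$\int_\Sp g\dee\xi_\Xi=\lim\int_\Sp g_j\dee\xi_{\Xi_j}=-\sigma(\Xi)$.
\end{proof}

\subsection{The link with optimal transport}
The following identity was observed in \cite[Section 2.3]{DHH22} for Lipschitz $f$, under assumptions which
give $q_f$ a bounded density; see also \cite{Her23}. Theorem \ref{thm:main} makes these assumptions
unnecessary. We write $q_\Xi=q^+-q^-$ for the Jordan decomposition, and $\Pi(q^+,q^-)$ for the set of
nonnegative measures on $\Sp\times\Sp$ with marginals $q^+$ and $q^-$.

\begin{corollary}\label{cor:OT}
Let $\Xi\in\X$ with $m_\Xi\not\equiv0$. Then
\[
\sigma(\Xi)=\min\Big\{\int_{\Sp\times\Sp}d(\omega,\omega')\dee P:P\in\Pi(q^+,q^-)\Big\}.
\]
If $P$ is optimal, then $g\in V_\infty(\Xi)$ is a direction of steepest descent if and only if
$g(\omega')-g(\omega)=d(\omega,\omega')$ on the support of $P$.
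\end{corollary}
\begin{proof}
The measures $q^\pm$ are finite and have equal mass. The Kantorovich--Rubinstein formula
\cite[(3.1)]{San15} states that the minimum above equals the maximum in \eqref{sigma}. For
$g\in V_\infty(\Xi)$ we therefore have
\[
J'(\Xi)[V_g]+\sigma(\Xi)=\int_{\Sp\times\Sp}\big(g(\omega)-g(\omega')+d(\omega,\omega')\big)\dee P ,
\]
and the integrand is continuous and nonnegative.
\end{proof}

\section{Convergence of a descent method}\label{sec:algorithm}
We consider a function space version of the Armijo iteration of \cite{DHH22}, modified so that it respects
the bounds on $f$. For this we choose the weight such that
\[
a(\rho)=a(R)=0,\qquad a>0\ \text{ in }(\rho,R).
\]
It may equal one outside arbitrarily small neighbourhoods of the endpoints of $[\rho,R]$. Its role is that of
the boundary condition imposed on the deformation fields in \cite{DHH25,DHH26}. We call $\Xi\in\X$
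\emph{stationary} if it satisfies the Lagrange multiplier rule
\[
\xi_\Xi=c\,m_\Xi\,{\rm d}o\qquad\text{for some }c\in\R .
\]
If $m_\Xi\not\equiv0$, this is equivalent to $\sigma(\Xi)=0$ by \eqref{defq} and \eqref{sigma}.

Let $\F^\circ$ be the set of Lipschitz functions $f\in\F_\infty$ with $\rho<f<R$. Given $f\in\F^\circ$ and a
direction of steepest descent $g$ at $f$, consider
\begin{equation}\label{three}
h_0=a(f)g,\qquad h_+=a(f)-s_+(f-\rho),\qquad h_-=-a(f)+s_-(R-f).
\end{equation}
The numbers $s_\pm>0$ are determined by $\int_\Sp f^{n-1}h_\pm\dee o=0$, so that all three directions preserve
the volume to first order. The directions $h_\pm$ are only needed for limits with $m_\Xi\equiv0$.

Let $\Lambda=\|a'\|_{L^\infty}$ and $t_{\max}=1/(2\pi\Lambda)$. On $[\rho,R]$ we have
$a(r)\le\Lambda\min\{r-\rho,R-r\}$, and so $s_\pm\le\Lambda$. Since $|g|\le\pi$, it follows that $\rho<f+th<R$
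for each $h$ in \eqref{three} and $0<t\le t_{\max}$. By convexity, $\int_\Sp(f+th)^n\dee o\ge\gamma_0$. Hence
there is a unique $\vartheta\in(0,1]$ such that
\[
f^{t,h}:=\rho+\vartheta\,(f+th-\rho)\in\F^\circ .
\]
Fix $\alpha\in(0,1)$ and $f_0\in\F^\circ$. For $k=0,1,\dots$ we proceed as follows.
\begin{enumerate}
\item[1.] Form the directions \eqref{three} at $f_k$. Let $h^k$ be one that maximises
$-\frac{\rm d}{{\rm d}t}J(f_k+th)|_{t=0}$, and call the maximum $\delta_k$. Thus $\delta_k\ge\sigma(f_k)\ge0$.
\item[2.] If $\delta_k=0$, set $f_{k+1}=f_k$. Otherwise set $f_{k+1}=f_k^{t_k,h^k}$, where $t_k$ is the
largest $t\in\{t_{\max},t_{\max}/2,\dots\}$ with $J(f_k^{t,h^k})\le J(f_k)-\alpha t\delta_k$.
\end{enumerate}

\begin{theorem}\label{thm:algorithm}
Let $n\ge2$. The iteration is well defined and $\delta_k\to0$. The sequence $(f_k)$ is relatively compact in
$\X$, and each of its accumulation points $\Xi$ is stationary, with $J(\Xi)=\lim_kJ(f_k)$. If $F\in H^1(D)$ and
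$z\in W^{1,\infty}(D)$, then in addition $\min_{k<K}\sigma(f_k)\le CK^{-1/2}$ for all $K\ge1$.
\end{theorem}
\begin{proof}
Let $f\in\F^\circ$, let $h$ be one of the directions \eqref{three}, and let $0<t\le t_{\max}$. The function
$\phi(s)=\int_\Sp(\rho+s(f+th-\rho))^n\dee o$ is convex on $[0,1]$, with $\phi(0)=\rho^n|\Sp|$,
$\phi(\vartheta)=\gamma_0$ and $\gamma_0\le\phi(1)\le\gamma_0+Ct^2$. Hence
$(1-\vartheta)(\gamma_0-\rho^n|\Sp|)\le Ct^2$.

Write $h(\omega)=H(f(\omega),\omega)$, where $H(r,\omega)$ is obtained from \eqref{three} by replacing $f$ with
$r$ while keeping $g$ and $s_\pm$ fixed. Choose $\zeta\in C_c^\infty((\rho/2,2R))$ with $\zeta=1$ on $[\rho,R]$,
and consider the radial fields
\[
V=\zeta(r)H\omega,\qquad V^t=tV-(1-\vartheta)\zeta(r)(r+tH-\rho)\omega .
\]
They satisfy $[V]\le C$ and $[V^t-tV]\le Ct^2$, with constants that do not involve $f$. For small $t$ the maps
$\id+tV$ and $\id+V^t$ send $\Omega_f$ to $\Omega_{f+th}$ and $\Omega_{f^{t,h}}$ respectively. Proposition
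\ref{prop:taylor} therefore gives $t_*>0$, independent of $k$, such that
\[
J(f_k^{t,h^k})\le J(f_k)-t\delta_k+Ct\big(t+\varpi(Ct)\big)\qquad\text{for }0<t\le t_* .
\]
So the Armijo condition holds whenever $t\le t_*$ and $C(t+\varpi(Ct))\le(1-\alpha)\delta_k$. The iteration is
thus well defined, and for each $\eps>0$ the steps $t_k$ with $\delta_k\ge\eps$ are bounded away from zero.
Since
\[
\alpha\sum_{k:\,\delta_k>0}t_k\delta_k\le J(f_0)\le C,
\]
we conclude that $\delta_k\to0$. If $\varpi(\eps)=C\eps$, then $\delta_k\le Ct_k$ whenever $\delta_k>0$, because
the $\delta_k$ are bounded. In that case $\sum_k\delta_k^2\le C$, which gives the rate.

Relative compactness follows from Theorem \ref{thm:closure}. Let $f_k\to\Xi$ along a subsequence. As $J$ is
continuous and $J(f_k)$ is nonincreasing, $J(\Xi)=\lim_kJ(f_k)$. If $m_\Xi\not\equiv0$, Theorem
\ref{thm:main}(iv) gives $\sigma(\Xi)=\lim\sigma(f_k)=0$, so $\Xi$ is stationary.

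Suppose that $m_\Xi\equiv0$. The volume constraint bounds $\int_\Sp f^{n-1}(f-\rho)\dee o$ and
$\int_\Sp f^{n-1}(R-f)\dee o$ away from zero on $\F_\infty$. The numbers $s_\pm$ at $f_k$ are therefore at most
$C\int_\Sp m_{f_k}\dee o$, which tends to zero along the subsequence. The derivative of $J$ at $f_k$ in the
direction $h_\pm$ equals $\pm\xi_{f_k}(\Sp)+O(s_\pm)$, and it is at least $-\delta_k$. Hence
$\xi_{f_k}(\Sp)\to0$. By \eqref{defq} and \eqref{sigma},
\[
\|\xi_{f_k}\|_*\le\|q_{f_k}\|_*+|\xi_{f_k}(\Sp)|\le\sigma(f_k)+|\xi_{f_k}(\Sp)|\to0 .
\]
Theorem \ref{thm:main}(ii) now shows that $\xi_\Xi=0$, so $\Xi$ is stationary in this case too.
\end{proof}

\begin{remark}
The update in \cite{DHH22} is $f\mapsto\vartheta(f+tg)$, where $\vartheta$ restores the volume, and it
corresponds to the weight \eqref{aone}. Here too $1-\vartheta=O(t^2)$, and the case $m_\Xi\equiv0$ does not
occur. With $t_{\max}<\rho/\pi$, the above proof therefore applies to that iteration whenever its iterates take
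values in a fixed interval $[\rho,R]$. No bound on their gradients is needed.
\end{remark}

\section{Conclusion}
The existence of minimisers and of $W^{1,\infty}$ directions of steepest descent extends from Lipschitz
star-shaped domains to their closure, which we have described explicitly. On this compact space the shape
derivative is a bounded and continuous measure-valued map. This gives the optimal transport interpretation
without regularity assumptions, and stationarity of the limits of a descent method in every dimension.
Stationarity refers to radial variations, and the limits may be relaxed domains; by Proposition
\ref{prop:examples}, this happens even for minimisers. We have not addressed convergence of the whole sequence
of iterates, or finite element discretisation.

\begin{thebibliography}{DHH26}

\bibitem[BB05]{BB05} D. Bucur and G. Buttazzo, \emph{Variational Methods in Shape Optimization Problems},
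Birkh\"auser, 2005.

\bibitem[BD91]{BD91} G. Buttazzo and G. Dal Maso, Shape optimization for Dirichlet problems: relaxed
formulation and optimality conditions, \emph{Appl. Math. Optim.} 23 (1991), 17--49.

\bibitem[CM82]{CM82} D. Cioranescu and F. Murat, Un terme \'etrange venu d'ailleurs, in \emph{Nonlinear Partial
Differential Equations and their Applications, Coll\`ege de France Seminar}, Vol. II, Pitman, 1982, 98--138.

\bibitem[CF10]{CF10} A. Colesanti and M. Fimiani, The Minkowski problem for torsional rigidity,
\emph{Indiana Univ. Math. J.} 59 (2010); arXiv:0809.4580.

\bibitem[DG94]{DG94} G. Dal Maso and A. Garroni, New results on the asymptotic behavior of Dirichlet problems in
perforated domains, \emph{Math. Models Methods Appl. Sci.} 4 (1994), 373--407.

\bibitem[DM87]{DM87} G. Dal Maso and U. Mosco, Wiener's criterion and $\Gamma$-convergence,
\emph{Appl. Math. Optim.} 15 (1987), 15--63.

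\bibitem[DHH22]{DHH22} K. Deckelnick, P. J. Herbert and M. Hinze, A novel $W^{1,\infty}$ approach to shape
optimisation with Lipschitz domains, \emph{ESAIM Control Optim. Calc. Var.} 28 (2022); arXiv:2103.13857.

\bibitem[DHH24]{DHH24} K. Deckelnick, P. J. Herbert and M. Hinze, PDE constrained shape optimisation with
first-order and Newton-type methods in the $W^{1,\infty}$ topology, arXiv:2301.08690.

\bibitem[DHH25]{DHH25} K. Deckelnick, P. J. Herbert and M. Hinze, Convergence of a steepest descent algorithm in
shape optimisation using $W^{1,\infty}$ functions, arXiv:2310.15078.

\bibitem[DHH26]{DHH26} K. Deckelnick, P. J. Herbert and M. Hinze, Global convergence of $W^{1,\infty}$-steepest
descent for PDE constrained shape optimisation with semilinear elliptic equations in function space,
arXiv:2603.02812.

\bibitem[FOT11]{FOT11} M. Fukushima, Y. Oshima and M. Takeda, \emph{Dirichlet Forms and Symmetric Markov
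Processes}, 2nd ed., de Gruyter, 2011.

\bibitem[HP18]{HP18} A. Henrot and M. Pierre, \emph{Shape Variation and Optimization: A Geometrical Analysis},
European Mathematical Society, 2018.

\bibitem[Her23]{Her23} P. J. Herbert, Shape optimisation with $W^{1,\infty}$: a connection between the steepest
descent and optimal transport, arXiv:2301.07994.

\bibitem[Jer96]{Jer96} D. Jerison, A Minkowski problem for electrostatic capacity, \emph{Acta Math.} 176 (1996),
1--47.

\bibitem[LP07]{LP07} J. Lamboley and M. Pierre, Structure of shape derivatives around irregular domains and
applications, \emph{J. Convex Anal.} 14 (2007), 807--822.

\bibitem[PWF18]{PWF18} A. Paganini, F. Wechsung and P. E. Farrell, Higher-order moving mesh methods for
PDE-constrained shape optimization, \emph{SIAM J. Sci. Comput.} 40 (2018); arXiv:1706.03117.

\bibitem[San15]{San15} F. Santambrogio, \emph{Optimal Transport for Applied Mathematicians}, Birkh\"auser, 2015.

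\bibitem[Sav98]{Sav98} G. Savar\'e, Regularity results for elliptic equations in Lipschitz domains,
\emph{J. Funct. Anal.} 152 (1998), 176--201.

\bibitem[Sve93]{Sve93} V. \v{S}ver\'ak, On optimal shape design, \emph{J. Math. Pures Appl.} 72 (1993), 537--551.

\end{thebibliography}

\end{document}
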